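# DP-REMS: Private Release of the Gaussian Kernel Density Estimator and Its Mean-Shift Map at Near-Minimax Error in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Gaussian kernel density estimator (KDE) and its mean-shift map can be published, as whole functions, under $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le1$, $\delta>0$ and a public bandwidth. We propose Differentially Private Reweighted Estimation of Mean Shift (DP-REMS), which privately learns the norm in which to add noise. It needs no assumption on support, tails or smoothness. For every distribution on $\mathbb R^d$, its squared Hellinger risk is at most a universal constant times the sum of $1/k$ and the risk of the ordinary KDE on $k=n\varepsilon/(\sqrt d\,\mathrm{polylog}(n/\delta))$ observations. The integrated per-coordinate error of the released map obeys the corresponding bound without the factor $\sqrt d$, up to logarithms. For data in $K\ge2$ clusters of diameter at most the bandwidth, and $\delta\le c/n$, we prove matching lower bounds: up to logarithms, the minimax errors are $\min\{1,K\sqrt d/(n\varepsilon)\}$ for the density and $\min\{1,K/(n\varepsilon)\}$ for the map. The guarantees are statistical; the algorithm searches a set whose size is exponential in $d$.

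## 1 Introduction

The mean-shift map sends a point to the kernel-weighted average of the data around it (Fukunaga and Hostetler (1975); Cheng (1995)). It underlies mode hunting and density-based clustering. For the Gaussian kernel it is also the optimal denoiser of the data, and it determines the score that a diffusion model is trained to fit. A private copy of the map, or of the KDE behind it, could be queried without limit at no further privacy cost.

The DP-GRAMS paper (Anonymous (2026)) regards direct privatization of the map as infeasible, because its sensitivity grows with the dimension and the range of the data. It privatizes individual ascent steps instead, with noise correlated across starting points as in Hall et al. (2013). The mechanism of Hall et al. does release a whole KDE, but its noise has the same size everywhere, roughly $1/(n\varepsilon)$ times the peak of the kernel. At a typical draw from a Gaussian kernel, the kernel equals $e^{-d/2+O(\sqrt d)}$ times its peak. Even when all records coincide, the noise therefore exceeds the signal at typical points unless $n\varepsilon$ is exponential in $d$.

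We show that neither the range nor this exponential factor is a real obstacle. DP-REMS outputs a density $\tilde p$ such that, for every sampling distribution and every target density $f$,

$$\mathbb E\,H^2(\tilde p,f)\le C\Big(\mathbb E\,H^2(\hat p_k,f)+\frac1k\Big),\qquad k=\frac{n\varepsilon}{\sqrt d\,\mathrm{polylog}(n/\delta)},$$

provided $k\ge1$. Here $H$ is the Hellinger distance and $\hat p_k$ is the non-private KDE on $k$ observations. Every Hellinger risk bound for the Gaussian KDE with a deterministic bandwidth thus has a private version. The factor $\sqrt d/\varepsilon$ is unavoidable in the worst case. For the mean-shift map, with error measured per coordinate, the effective sample size improves to $n\varepsilon/\mathrm{polylog}(n/\delta)$.

We know of no earlier guarantee of this kind. The closest work falls into three groups.

- **Private density estimation.** Hall et al. (2013), Wagner et al. (2023) and Backurs et al. (2024) release KDEs with additive error at a query point. Wasserman and Zhou (2010) treat smoothness classes on a bounded domain. Feldman et al. (2024) give instance-optimal bounds in Wasserstein distance.
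- **Modes and scores.** Bhattacharjee and Auddy (2026) obtain nearly minimax private mode estimation over Hölder classes, and Gao et al. (2026) study private score estimation for generative models. Without privacy, Goldfeld et al. (2020) control the smoothed empirical measure through $\chi^2$-information, and Wibisono et al. (2024) estimate scores by Gaussian smoothing.
- **Private tools.** Our initialization adapts private clustering by random projection (Nissim et al. (2016); Ghazi et al. (2020)). Each later round is a penalized form of the projection mechanism (Nikolov et al. (2013)). Learning the noise geometry over rounds is inspired by recursive preconditioning (Kamath et al. (2019)). The density lower bound uses fingerprinting (Bun et al. (2014); Dwork et al. (2015)).

The new ingredient is an iteration that shrinks a public envelope onto the KDE. The envelope inevitably fails on part of the space, and we show that these failures grow by only a constant factor over all rounds.

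**Organization.** Section 2 fixes notation and Section 3 describes DP-REMS. Section 4 gives the guarantees and lower bounds, Section 5 works out examples, and Section 6 lists limitations. The supplement contains the proofs.

## 2 Background

Throughout, $c,C>0$ denote universal constants that may change between occurrences.

### 2.1 Kernel Density Estimation

Let $\phi_x$ be the density of $\mathcal N(x,h^2I_d)$. For a distribution $P$ on $\mathbb R^d$, put $p_P=\int\phi_x\,dP(x)$. For a dataset $S=(X_1,\dots,X_n)$, the subscript or argument $S$ stands for its empirical distribution, so $p_S$ is the KDE. For nonnegative functions, write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

### 2.2 The Mean-Shift Map

The mean-shift map of $P$ and the loss of an estimate $\tilde m$ are

$$m_P(y)=\frac{\int x\,\phi_x(y)\,dP(x)}{p_P(y)}=y+h^2\nabla\log p_P(y),\qquad \mathcal R_P(\tilde m)=\frac1{h^2d}\int\|\tilde m-m_P\|^2p_P .$$

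If $X\sim P$ and $Y=X+hZ$ with $Z$ standard Gaussian, then $m_P(Y)=\mathbb E[X\mid Y]$. Hence $\mathcal R_P$ is the excess denoising risk per coordinate, in units of the noise variance. The identity map has loss at most one.

### 2.3 Sampling Error of the KDE

For $M>0$, define

$$\mathcal E_M(P)=\iint\frac{\phi_x(y)^2}{\phi_x(y)+Mp_P(y)}\,dy\,dP(x),\qquad \mathrm{df}(P)=\iint\frac{\phi_x(y)^2}{p_P(y)}\,dy\,dP(x).$$

The second quantity is one plus the $\chi^2$-information between $X$ and $Y$. The first describes the error of a KDE built from $M$ observations.

**Lemma 1 (Sampling Error).** *Let $P$ be any distribution on $\mathbb R^d$.*

*a. $\mathcal E_M$ is nonincreasing in $M$, $M\mathcal E_M$ is nondecreasing, and $1/(1+M)\le\mathcal E_M\le\min\{1,\mathrm{df}/M\}$.*

*b. If $P$ is a mixture of $P_1,\dots,P_K$, then $\mathrm{df}(P)\le\sum_l\mathrm{df}(P_l)$. If $P$ is supported on $K$ sets of diameter at most $h$, then $\mathrm{df}(P)\le4K$.*

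*c. If $\hat p_k$ is the KDE of $k$ independent draws from $P$, then $c\,\mathcal E_k\le\mathbb EH^2(\hat p_k,p_P)+1/k\le C\mathcal E_k$.*

### 2.4 Differential Privacy

**Definition 2.1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(S)\in A]\le e^\varepsilon\Pr[\mathcal M(S')\in A]+\delta$ for every event $A$, whenever $S'$ arises from $S$ by replacing one record.*

Besides post-processing, basic composition and group privacy, we use three known facts.

- **(F1)** For $\varepsilon<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\log(2/\delta)}/\varepsilon$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP (Dwork and Roth (2014)).
- **(F2)** Releasing $T$ adaptively chosen statistics of sensitivity $\Delta$ with $\mathcal N(0,\sigma^2I)$ noise is $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-DP, where $\kappa=T\Delta^2/(2\sigma^2)$ (Bun and Steinke (2016)).
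- **(F3)** For $\varepsilon\le1$, running an $(\varepsilon,\delta)$-DP mechanism on $n$ records drawn with replacement from $6n$ records is $(\varepsilon,2\delta)$-DP (Bun et al. (2015)).

## 3 DP-REMS Algorithm

Rescale the data so that $h=1$. Let $C_0$ be a sufficiently large universal constant, and set

$$\Lambda=\lceil\log(n/\delta)\rceil,\qquad N=\frac{n\varepsilon}{C_0\Lambda^8},\qquad M=\frac N{\sqrt d}. \tag{1}$$

Also set $s=600\Lambda^2$, $R=3s$, $T=8R^2$ and $\rho=\sqrt d+\sqrt{6\Lambda}$. Write $\Pi_r$ for projection onto the ball of radius $r$ about the origin. Ties are broken by fixed measurable rules.

> **Algorithm 1: DP-REMS**
>
> **Input:** data $S$, privacy parameters $(\varepsilon,\delta)$.
> **Output:** a density $\tilde p$ and a map $\tilde m$.
>
> 1. Compute private centers $\mathcal C$ and the anchor map $a$.
> 2. If $M<1$, return $\tilde p=\phi_0$ and $\tilde m=a$.
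> 3. Set $w_0=2e^{R^2}\sum_{z\in\mathcal C}\phi_z$.
> 4. For $t=0,\dots,T$, compute the weighted release $\tilde F_t=(q_t,\tilde v_t)$ with weight $w_t$, and set $w_{t+1}=w_t/2+q_t$.
> 5. Return $\tilde p=q_T/\int q_T$ and $\tilde m=a+R\,\tilde v_T/q_T$. If $q_T\equiv0$, return $\phi_0$ and $a$.

**Initialization.** Draw $3\Lambda$ independent partitions of $\mathbb R^d$. Each assigns $x$ to the cell $\lfloor(Gx+U)/s\rfloor$, where $G$ is a $10\Lambda\times d$ standard Gaussian matrix and $U$ is uniform on $[0,s)^{10\Lambda}$. Put

$$\varepsilon_1=\frac{\varepsilon}{24\Lambda},\qquad\delta_1=\frac{\delta}{48\Lambda},\qquad\tau=1+\frac{\log(1/\delta_1)}{\varepsilon_1}.$$

For each nonempty cell, subtract from its count an independent variable with density proportional to $e^{-\varepsilon_1|\zeta-\tau|}$ on $[0,2\tau]$. Call the result $\tilde\nu$. If $\tilde\nu\ge1$, release the mean of the records in the cell, adding Gaussian noise of standard deviation $2s\sqrt{2\log(2/\delta_1)}/(\varepsilon_1\tilde\nu)$ to each coordinate. The set $\mathcal C$ consists of the released points and the origin.

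**Anchor and Rounding.** The anchor $a(y)$ is the center nearest to $y$, projected onto the ball $\overline B(y,\rho)$. Define

$$g(x,y)=\Pi_1\big((x-a(y))/R\big).$$

Let $\mathcal U$ be a $(1/n)$-net of $\bigcup_{z\in\mathcal C}\overline B(z,R)$, built from $\mathcal C$ alone, with at most $|\mathcal C|(3Rn)^d$ points. Let $I$ index the records within distance $R$ of $\mathcal C$. For $i\in I$, let $u_i$ be the net point nearest to $X_i$. The other records are not used again.

**Weighted Release.** In round $t$, give functions $\mathbb R^d\to\mathbb R^{1+d}$ the Hilbert norm $\|\Psi\|_t^2=\int\|\Psi(y)\|^2/w_t(y)\,dy$, and put

$$\Psi_x(y)=\big(1,g(x,y)\big)\min\{\phi_x(y),Mw_t(y)\}.$$

Then $\|\Psi_x\|_t^2\le2M$. Assign $u\in\mathcal U$ to the class $\mathcal U_j$, where $j\ge0$ is the least integer with $\|\Psi_u\|_t^2\le2^j$, and set $f_u=2^{-j/2}\Psi_u$. For each class, release

$$Y_j=\sum_{i\in I:\,u_i\in\mathcal U_j}f_{u_i}+\sigma\xi_j,\qquad\sigma=\frac{10\sqrt{T\Lambda}}{\varepsilon}.$$

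The $\xi_j$ are independent standard Gaussian vectors in the finite-dimensional span of $\{\Psi_u:u\in\mathcal U\}$. With $\lambda=\sigma\sqrt{2\log(4nT|\mathcal U|)}$, choose nonnegative coefficients $\hat\alpha_u$ minimizing

$$\frac12\Big\|Y_j-\sum_{u\in\mathcal U_j}\alpha_uf_u\Big\|_t^2+\lambda\sum_{u\in\mathcal U_j}\alpha_u. \tag{2}$$

The round returns $\tilde F_t=(q_t,\tilde v_t)=n^{-1}\sum_{u\in\mathcal U}\hat\alpha_u\Psi_u$. Note that $\|\tilde v_t\|\le q_t$ pointwise.

**Reweighting.** A weight above $p_S$ keeps the average norm of the records small, so little noise is needed. A weight below a multiple of $p_S$ makes the norm strong enough to control both losses. The update in step 4 preserves the first property, outside a small set, while it gradually establishes the second.

## 4 Theory

Our only standing assumption concerns the parameters.

**Assumption 1.** *The bandwidth $h>0$ is public, $n\ge2$, $d\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.*

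### 4.1 Privacy and Utility Guarantees

**Theorem 4.1 (Privacy Guarantee of DP-REMS).** *Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-DP on $(\mathbb R^d)^n$.*

The first accuracy statement needs no probability model. Its expectations are over the randomness of the algorithm.

**Theorem 4.2 (Accuracy on Every Dataset).** *Under Assumption 1, with $N$ as in (1), every dataset $S$ satisfies*

$$\mathbb EH^2(\tilde p,p_S)\le C\,\mathcal E_{N/\sqrt d}(S),\qquad\mathbb E\,\mathcal R_S(\tilde m)\le C\Big(1+\frac{\Lambda^4}{\sqrt d}\Big)\mathcal E_N(S).$$

The same bounds hold for the population, and Lemma 1 turns them into a comparison with the ordinary KDE.

**Theorem 4.3 (Accuracy for Every Distribution).** *Suppose Assumption 1 holds and the records are i.i.d. from any $P$. Then*

$$\mathbb EH^2(\tilde p,p_P)\le C\,\mathcal E_{N/\sqrt d}(P),\qquad\mathbb E\,\mathcal R_P(\tilde m)\le C\Big(1+\frac{\Lambda^4}{\sqrt d}\Big)\mathcal E_N(P).$$

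*If $k=\lfloor N/\sqrt d\rfloor\ge1$, then for every density $f$,*

$$\mathbb EH^2(\tilde p,f)\le C\big(\mathbb EH^2(\hat p_k,f)+1/k\big).$$

### 4.2 Initialization

The dependence on the data range is removed in step 1. The records that the centers miss lie in sparse regions, and $\mathcal E$ already accounts for them.

**Proposition 4.4 (Centers Cover the Data).** *Suppose Assumption 1 holds and $h=1$. For every $S$, with probability at least $1-3/n$,*

$$\frac{n-|I|}n\le12\,\mathcal E_M(S),\qquad\frac1n\sum_{i=1}^n\mathbb E_Z\big(\|X_i-a(X_i+Z)\|-R\big)_+^2\le C\rho^2\mathcal E_N(S).$$

### 4.3 Lower Bounds

Let $\mathcal P_K$ be the class of distributions supported on at most $K$ sets of diameter at most $h$.

**Theorem 4.5 (Minimax Rates).** *Suppose Assumption 1 holds, $K\ge2$, and $\delta\le c/n$ for a sufficiently small universal $c$. Every $(\varepsilon,\delta)$-DP density estimator $\tilde p$ and map estimator $\tilde m$ satisfy*

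$$\sup_{P\in\mathcal P_K}\mathbb EH^2(\tilde p,p_P)\ge c\min\Big\{1,\frac{K\sqrt d}{n\varepsilon}\Big\},\qquad\sup_{P\in\mathcal P_K}\mathbb E\,\mathcal R_P(\tilde m)\ge c\min\Big\{1,\frac K{n\varepsilon}\Big\}.$$

*The same bounds hold for the targets $p_S,m_S$ over fixed datasets with empirical distribution in $\mathcal P_K$. DP-REMS attains all these bounds within a factor $C\Lambda^{12}$, without knowing $K$.*

On $\mathcal P_K$, the ordinary KDE on $k$ observations has risk at most $CK/k$. Hence the factor $\sqrt d/\varepsilon$ in Theorem 4.3 cannot be improved beyond logarithms.

## 5 Examples

Write $\tilde s(y)=(\tilde m(y)-y)/h^2$ for the released score. Theorem 4.3 and Lemma 1 give

$$\mathbb EH^2(\tilde p,p_P)\le\frac{C\Lambda^8\sqrt d\ \mathrm{df}(P)}{n\varepsilon},\qquad\mathbb E\int\|\tilde s-\nabla\log p_P\|^2p_P\le\frac{C\Lambda^{12}d\ \mathrm{df}(P)}{h^2n\varepsilon}.$$

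**Low intrinsic dimension.** If the support is covered by $Ah^{-d_0}$ sets of diameter $h$, then $\mathrm{df}(P)\le4Ah^{-d_0}$. The ambient dimension enters only through the displayed factors $\sqrt d$ and $d$.

**Gaussian mixtures.** Gaussian integration gives $\mathrm{df}(\mathcal N(\mu,\Sigma))=\det(I_d+\Sigma/h^2)$. A finite Gaussian mixture therefore has $\mathrm{df}\le\sum_l\det(I_d+\Sigma_l/h^2)$, whatever its means and weights. No separation or bound on the means is needed.

## 6 Conclusion

The Gaussian KDE can be published privately for every distribution. In Hellinger risk this costs a factor $\sqrt d/\varepsilon$ in sample size, up to logarithms, and that factor is necessary in the worst case. The bound for the mean-shift map loses only $1/\varepsilon$, again up to logarithms.

Three limitations remain. The losses are integrated, so they do not by themselves locate individual modes. The constants and logarithmic powers are far from practical, and we report no experiments. Finally, problem (2) has exponentially many variables in $d$, and we do not know whether the same guarantees are achievable in polynomial time.

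## Supplement: Proofs

We take $h=1$, since the losses and $\mathcal E$ are scale invariant. Assumption 1 gives $\Lambda\ge2$, $ne^{-\Lambda}\le\delta\le1/2$ and $|\mathcal C|\le3\Lambda n+1\le e^{2\Lambda}$. Gaussian concentration gives $\Pr(\|Z\|>\rho+t)\le e^{-3\Lambda-t^2/2}$ for $t\ge0$.

### A. Preliminaries and Proof of Lemma 1

For positive numbers $\phi$, $M$ and $w\ge p$,

$$\frac{\min\{\phi,Mw\}^2}{Mw}\le\min\Big\{\frac{\phi^2}{Mp},\phi\Big\}\le\frac{2\phi^2}{\phi+Mp},\qquad(\phi-Mw)_+\le\frac{\phi^2}{\phi+Mp}. \tag{3}$$

**Lemma 2 (Ratios).** *Let $p>0$, $\|v\|\le p$, $\|\tilde v\|\le q$ and $\Delta=\|(p,v)-(q,\tilde v)\|$. With $0/0=0$,*

$$(\sqrt p-\sqrt q)^2+p\,\|\tilde v/q-v/p\|^2\le4\min\{\Delta,\Delta^2/p\}.$$

*Proof.* The first term is at most $\min\{\Delta,\Delta^2/p\}$. For the second, $\|\tilde v/q-v/p\|\le2$, and $p(\tilde v/q-v/p)=(p-q)\tilde v/q+\tilde v-v$ has norm at most $\sqrt2\Delta$. ∎

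The next lemma uses the truncation familiar from soft covering (Cuff (2013)).

**Lemma 3 (Sampling).** *Fix a measurable $\gamma$ with $\|\gamma(x,y)\|\le1$. Let $\Delta(y)$ be the distance between the $P$-mean of $(1,\gamma(X,y))\phi_X(y)$ and its average over $k$ independent draws. Then $\mathbb E\int\min\{\Delta,\Delta^2/p_P\}\le C\mathcal E_k(P)$.*

*Proof.* Write $p=p_P$ and split $\phi_X=\min\{\phi_X,kp\}+(\phi_X-kp)_+$. The two resulting errors satisfy

$$\mathbb E\Delta_1^2\le\frac2k\,\mathbb E\min\{\phi_X,kp\}^2,\qquad\mathbb E\Delta_2\le2\sqrt2\,\mathbb E(\phi_X-kp)_+.$$

Since $\Delta\le2\max\{\Delta_1,\Delta_2\}$, we have $\min\{\Delta,\Delta^2/p\}\le4\Delta_1^2/p+2\Delta_2$. Apply (3) and integrate. ∎

**Proof of Lemma 1.** (a) The lower bound is Cauchy–Schwarz in $y$. The other claims follow from the form of the integrand.

(b) If $P=\sum_l\pi_lP_l$, then $p_P\ge\pi_lp_{P_l}$, which gives subadditivity. Suppose $P$ has mean $\bar x$ and support of diameter at most one. Then $\mathbb E\|X-\bar x\|^2\le1/2$, so Jensen's inequality gives $p_P\ge e^{-1/4}\phi_{\bar x}$. Also $\int\phi_x^2/\phi_{\bar x}=e^{\|x-\bar x\|^2}\le e$ on the support. Thus $\mathrm{df}(P)\le e^{5/4}<4$.

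(c) The upper bound follows from Lemmas 2 and 3 with $\gamma=0$, together with (a).

For the lower bound, fix $y$ and put $W=\phi_X(y)/p_P(y)$, so that $\mathbb EW=1$. Let $\bar W$ be the average of $k$ copies, and let $\eta=\mathbb E[W^2/(W+k)]\le1$. The inequality $e^{-t}\ge1-t+t^2/(2+2t)$ for $t\ge0$ gives

$$\mathbb Ee^{-\bar W}\ge\Big(1-\frac{1-\eta/2}k\Big)^k\ge e^{-1+\eta/2}-\frac1k\ge e^{-1}+\frac\eta{2e}-\frac1k.$$

On the other hand, $e^{-t}-e^{-1}+e^{-1}(t-1)\le C(\sqrt t-1)^2$ for $t\ge0$. Hence $\eta\le C\,\mathbb E(\sqrt{\bar W}-1)^2+C/k$. Multiply by $p_P(y)$ and integrate. ∎

### B. Proof of Theorem 4.1

Fix at most $n+1$ points. Call the partitions *faithful* to them if, for every pair $x,x'$ and every one of the matrices $G$,

$$\tfrac12\|x-x'\|\le\|G(x-x')\|_\infty\le5\sqrt\Lambda\,\|x-x'\|.$$

By a union bound, this fails with probability at most

$$3\Lambda n^2\big(0.4^{10\Lambda}+20\Lambda e^{-12.5\Lambda}\big)\le e^{-5\Lambda}\le\delta/(4n).$$

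Under faithfulness, points that share a cell are within distance $2s$.

Let $S,S'$ be neighbors, and condition on partitions faithful to their union. At most $6\Lambda$ cells have different contents. Consider one of them. An empty cell may be given a noisy count too, since that count is below one.

The two noisy counts have densities within a factor $e^{\varepsilon_1}$ on their common support. Each leaves that support with probability at most $e^{-\varepsilon_1(\tau-1)}=\delta_1$. A common value $\tilde\nu\ge1$ is at most both true counts, so the two cell means differ by at most $2s/\tilde\nu$. By (F1), the output of the cell is $(2\varepsilon_1,2\delta_1)$-indistinguishable between $S$ and $S'$. Composing over cells and adding the probability of unfaithfulness shows that $\mathcal C$ is $(\varepsilon/2,\delta/2)$-DP.

Given $\mathcal C$ and the earlier rounds, the net, the norm and the classes of round $t$ are fixed. Each record contributes a vector of norm at most one to at most one class, so $(Y_j)_j$ has sensitivity at most two. Over $T+1$ rounds, (F2) applies with $\kappa\le4T/\sigma^2=\varepsilon^2/(25\Lambda)$. Since $\log(2/\delta)\le\Lambda$, the rounds are $(\varepsilon/2,\delta/2)$-DP. Composition finishes the proof. ∎

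### C. Proof of Proposition 4.4

Write $p=p_S$ and $\mathcal E_M=\mathcal E_M(S)$. Let $\nu_i\ge1$ count the records within distance $\sqrt{8\Lambda}$ of $X_i$.

**Step 1: few records have few neighbors.** We claim that for all $b>0$,

$$\frac1n\sum_i\min\{1,b/\nu_i\}\le12\,\mathcal E_{n/b}. \tag{4}$$

Let $A$ be the set of points closer to $X_i$ than to every record not counted by $\nu_i$. Each bisecting hyperplane involved lies at distance more than $\sqrt{2\Lambda}$ from both of its records. Hence $\int_A\phi_{X_i}\ge1-ne^{-\Lambda}\ge1/2$ and $n\int_Ap\le\nu_i+ne^{-\Lambda}\le2\nu_i$. Cauchy–Schwarz on $A$ gives

$$\int\frac{\phi_{X_i}^2}{\phi_{X_i}+(n/b)p}\ge\frac{1/4}{1+2\nu_i/b}\ge\frac1{12}\min\{1,b/\nu_i\}.$$

Averaging proves (4).

**Step 2: records with many neighbors are near a center.** Each of the following events fails with probability at most $1/n$.

- The partitions are faithful to $S$.
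- For every $i$, some partition leaves uncut the $\ell_\infty$-ball of radius $15\Lambda$ about $GX_i$. One partition cuts it with probability at most $300\Lambda^2/s=1/2$, and $n2^{-3\Lambda}\le1/n$.
- Every standard Gaussian vector used to perturb a cell mean has norm at most $\rho$.

Assume all three hold. Then $X_i$ lies in a cell with at least $\nu_i$ records, whose mean is within $2s$ of $X_i$. If $\nu_i\ge4\tau$, this cell has $\tilde\nu\ge\nu_i/2\ge1$. It therefore releases a center, with noise of norm at most $C\Lambda^4\sqrt d/(\varepsilon\nu_i)$.

Put $b=n/N=C_0\Lambda^8/\varepsilon$ and $D_i=\operatorname{dist}(X_i,\mathcal C)$. Since $\tau\le C\Lambda^2/\varepsilon$, for large $C_0$ we obtain

$$\nu_i\ge b\quad\Longrightarrow\quad D_i\le2s+b\sqrt d/\nu_i. \tag{5}$$

In particular, $\nu_i\ge b\sqrt d$ implies $i\in I$. Applying (4) with $b\sqrt d$ proves the first claim.

**Step 3: the anchor.** Fix $i$. Let $z^*$ and $\hat z$ be the centers nearest to $X_i$ and to $Y=X_i+Z$. With probability at least $1-2e^{-3\Lambda}$ over $Z$, we have $\|Z\|\le\rho$ and $\langle Z,z-z^*\rangle\le\sqrt{10\Lambda}\,\|z-z^*\|$ for all $z\in\mathcal C$. On this event,

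$$\|\hat z-X_i\|^2-D_i^2\le2\langle Z,\hat z-z^*\rangle\le2\sqrt{10\Lambda}\,\big(\|\hat z-X_i\|+D_i\big),$$

so $\|\hat z-X_i\|\le D_i+s$. Since $X_i\in\overline B(Y,\rho)$, projection gives $\|a(Y)-X_i\|\le\min\{2\rho,D_i+s\}$. By (5),

$$\big(\|a(Y)-X_i\|-R\big)_+^2\le4\rho^2\min\{1,b/\nu_i\}.$$

Off the event, use $\|a(Y)-X_i\|\le\rho+\|Z\|$ and Cauchy–Schwarz. The contribution is at most $C\rho^2/n\le C\rho^2\min\{1,b/\nu_i\}$. Now (4) proves the second claim. ∎

### D. Proof of Theorem 4.2

Work on the event of Proposition 4.4. Write $\mathcal E=\mathcal E_M(S)$ and $p(B)=\int_Bp$, and define

$$F=(p,v)=\frac1n\sum_i\big(1,g(X_i,\cdot)\big)\phi_{X_i},\qquad\bar F_t=\frac1n\sum_{i\in I}\Psi_{u_i}.$$

The bias and the noise of round $t$ are the functions

$$\beta_t=\|\bar F_t-F\|,\qquad r_t=\|\tilde F_t-\bar F_t\|^2/w_t,$$

with norms taken pointwise. In Steps 1–5 assume $M\ge1$. Then $1/n\le1/M\le2\mathcal E$ by Lemma 1(a).

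**Step 1: one function bounds the bias of every round.** Define

$$\beta=\frac1n\sum_{i\in I}\Big(\sqrt2\,|\phi_{u_i}-\phi_{X_i}|+\frac{\phi_{X_i}}n\Big)+\frac{\sqrt2}n\sum_{i\notin I}\phi_{X_i}+\frac{\sqrt2}n\sum_i(\phi_{X_i}-Mp)_+.$$

The three sums account for rounding, discarding and truncation. The first uses that $g$ is 1-Lipschitz in $x$. Where $w_t<p$, truncation costs at most $\sqrt2\,p$. Using $\|\phi_{u_i}-\phi_{X_i}\|_1\le1/n$, Proposition 4.4 and (3), we get

$$\beta_t\le\beta+\sqrt2\,p\,\mathbf 1\{w_t<p\},\qquad\int\beta\le C\mathcal E. \tag{6}$$

**Step 2: the noise of one round.** With probability at least $1-1/n$, we have $\sigma|\langle\xi_j,f_u\rangle_t|\le\lambda$ in all rounds and for all $u\in\mathcal U_j$. Assume this holds.

Let $n_j$ count the records in class $j$. Let $A_j=Y_j-\sigma\xi_j$ and $\hat A_j=\sum_{u\in\mathcal U_j}\hat\alpha_uf_u$. Comparing (2) at $\hat\alpha$ and at the true counts gives

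$$\tfrac12\|\hat A_j-A_j\|_t^2\le\sigma\langle\xi_j,\hat A_j-A_j\rangle_t+\lambda n_j-\lambda\sum_{u\in\mathcal U_j}\hat\alpha_u\le2\lambda n_j.$$

There are at most $C\Lambda$ classes, and $2^j\le1+2\|\Psi_u\|_t^2$ on $\mathcal U_j$. By Cauchy–Schwarz over the classes,

$$\int r_t\le\frac{C\Lambda\lambda}{n^2}\sum_j2^jn_j\le\frac{C\Lambda\lambda}n\Big(1+\frac1n\sum_{i\in I}\|\Psi_{u_i}\|_t^2\Big).$$

The map $\phi\mapsto\min\{\phi,Mw_t\}^2/w_t$ is $2M$-Lipschitz and is at most $M\phi$. Replace $\phi_{u_i}$ by $\phi_{X_i}$. Then use (3) where $w_t\ge p$, and the bound $M\phi$ elsewhere. This gives

$$\frac1n\sum_{i\in I}\|\Psi_{u_i}\|_t^2\le\frac{4M}n+4M\mathcal E+2M\,p(\{w_t<p\}).$$

Now $\log|\mathcal U|\le Cd\Lambda$ and $T\le C\Lambda^4$, so $\lambda\le C\Lambda^3\sqrt d/\varepsilon$. Hence $T\Lambda\lambda M/n\le C/C_0$. For large $C_0$,

$$\int r_t\le\frac{\mathcal E+p(\{w_t<p\})}{16T}. \tag{7}$$

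**Step 3: the weight stays above the KDE.** Define increasing sets

$$B_0=\{w_0<p\}\cup\{\beta>p/4\},\qquad B_{t+1}=B_t\cup\{w_{t+1}<p\}.$$

Let $i\in I$, and let $z$ be a center within $R$ of $X_i$. At $Y=X_i+Z$,

$$\log(\phi_{X_i}/\phi_z)=\tfrac12\|X_i-z\|^2+\langle X_i-z,Z\rangle,$$

which exceeds $R^2$ with probability at most $e^{-R^2/8}\le1/n$. Since $p\le2(p-w_0/2)_+$ on $\{w_0<p\}$,

$$p(\{w_0<p\})\le\frac2n\sum_i\int(\phi_{X_i}-w_0/2)_+\le\frac2n+\frac{2(n-|I|)}n.$$

Together with (6), this gives $p(B_0)\le C\mathcal E$.

On $B_{t+1}\setminus B_t$ we have $w_t\ge p$ and $\beta_t\le w_t/4$, while $q_t<p-w_t/2$. Hence $\|\tilde F_t-\bar F_t\|>w_t/4$ there, and so $r_t\ge p/16$. By (7),

$$p(B_{t+1})+\mathcal E\le(1+1/T)\big(p(B_t)+\mathcal E\big).$$

Thus $p(B_t)\le C\mathcal E$ for all $t\le T$. Returning to (6) and (7),

$$\int(\beta_t+r_t)\le C\mathcal E\qquad(0\le t\le T). \tag{8}$$

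**Step 4: the weight shrinks to a multiple of the KDE.** Pointwise,

$$q_t\le p+\beta_t+\sqrt{r_tw_t}\le p+\beta_t+r_t+w_t/4.$$

Therefore $(w_{t+1}-4p)_+\le\frac34(w_t-4p)_++\beta_t+r_t$. Also $(3/4)^T\int w_0\le2e^{R^2+2\Lambda}(3/4)^{8R^2}\le1/n$. Summing the geometric series with (8) gives

$$\int(w_T-4p)_+\le C\mathcal E. \tag{9}$$

**Step 5: from the weighted norm to the losses.** Put $\Delta=\|\tilde F_T-F\|\le\beta_T+\sqrt{r_Tw_T}$. At each point, one of three cases holds.

- If $\beta_T\ge\sqrt{r_Tw_T}$, then $\Delta\le2\beta_T$.
- Otherwise, if $w_T\le8p$, then $\Delta^2/p\le32r_T$.
- Otherwise, $\Delta\le r_T+w_T\le r_T+2(w_T-4p)_+$.

Lemma 2, (8) and (9) now yield

$$H^2(q_T,p)+\int\|\tilde v_T/q_T-v/p\|^2p\le C\mathcal E. \tag{10}$$

When $M<1$, the output corresponds to $q_T=0$ and $\tilde v_T=0$. Then (10) holds because $\mathcal E\ge1/2$.

**Step 6: conclusion.** Normalization costs $H(\tilde p,q_T)=|1-\|\sqrt{q_T}\|_2|\le H(p,q_T)$. Hence $H^2(\tilde p,p)\le C\mathcal E$.

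For the map, let $X$ be a uniformly chosen record and $Y=X+Z$. Then

$$(m_S-a-Rv/p)(Y)=\mathbb E\big[X-a(Y)-Rg(X,Y)\,\big|\,Y\big].$$

The vector inside has norm $(\|X-a(Y)\|-R)_+$. Jensen's inequality, Proposition 4.4 and (10) give

$$\int\|\tilde m-m_S\|^2p\le C\rho^2\mathcal E_N+CR^2\mathcal E_M\le C\big(d+\Lambda^4\sqrt d\big)\mathcal E_N.$$

The last step uses $\mathcal E_M\le\sqrt d\,\mathcal E_N$, from Lemma 1(a).

The excluded events have probability at most $4/n$. We always have $H^2\le2$ and $\|\tilde m(y)-y\|\le\rho+R$, so the last integral is always at most $C(d+\Lambda^4)$. Since $1/n\le2\mathcal E_N\le2\mathcal E_M$, these events change only the constants. ∎

### E. Proof of Theorem 4.3

For $Q\in\{P,S\}$, let $m_Q^\rho(y)=y+\int\Pi_\rho(x-y)\phi_x(y)\,dQ(x)/p_Q(y)$. By Jensen's inequality,

$$\int\|m_Q-m_Q^\rho\|^2p_Q\le\mathbb E(\|Z\|-\rho)_+^2\le C/n. \tag{11}$$

Lemmas 2 and 3 with $\gamma(x,y)=\Pi_\rho(x-y)/\rho$ give

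$$\mathbb EH^2(p_S,p_P)+\rho^{-2}\,\mathbb E\int\|m_S^\rho-m_P^\rho\|^2p_P\le C\mathcal E_n(P). \tag{12}$$

Next let $0<L\le n$. Treating the cases $p_S\ge p_P/2$ and $p_S<p_P/2$ separately gives

$$\frac1n\sum_i\frac{\phi_{X_i}^2}{\phi_{X_i}+Lp_S}\le\frac2n\sum_i\frac{\phi_{X_i}^2}{\phi_{X_i}+Lp_P}+6(\sqrt{p_S}-\sqrt{p_P})^2.$$

By (12) and monotonicity, $\mathbb E\,\mathcal E_L(S)\le C\mathcal E_L(P)$. Theorem 4.2 and (12) then prove the Hellinger bound.

For the map, $\|\tilde m-m_S^\rho\|\le2\rho+R$ and $p_P\le2p_S+2(\sqrt{p_S}-\sqrt{p_P})^2$. Therefore

$$\int\|\tilde m-m_S^\rho\|^2p_P\le2\int\|\tilde m-m_S^\rho\|^2p_S+C(d+\Lambda^4)H^2(p_S,p_P).$$

Combining this with Theorem 4.2, (11) and (12) proves the bound on $\mathcal R_P$.

Finally, convexity gives $H^2(p_P,f)\le\mathbb EH^2(\hat p_k,f)$, and hence $\mathbb EH^2(\hat p_k,p_P)\le4\,\mathbb EH^2(\hat p_k,f)$. The last claim follows from $\mathcal E_M\le\mathcal E_k$, Lemma 1(c) and the triangle inequality. ∎

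### F. Proof of Theorem 4.5

The upper bounds follow from Theorems 4.2 and 4.3 and Lemma 1(a,b). It suffices to prove the lower bounds for fixed datasets. Indeed, (F3) turns an estimator for $n$ i.i.d. records into a private mechanism for datasets of size $6n$, whose empirical distribution plays the role of $P$.

Given a group size $1\le j\le n$, take $L=\min\{K-1,\lfloor n/j\rfloor\}$ groups of $j$ records. Place them near points $z_1,\dots,z_L$, and put the remaining records at $z_0=0$. We let all distances between the $z_l$ tend to infinity. Since $Lj/n\ge\frac12\min\{1,Kj/n\}$, it is enough to show that each group contributes expected loss at least $cj/n$ for a suitable $j$.

**The map.** Take $j=\min\{n,\lfloor1/\varepsilon\rfloor\}$. Group $l$ consists of $j$ copies of $z_l+\theta_l$, with independent $\theta_l\sim\mathcal N(0,I_d)$. Put

$$Y=z_l+\theta_l+Z,\qquad\ell=\min\{1,\|\tilde m(Y)-z_l-\theta_l\|^2/d\}.$$

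Suppose first that $\tilde m$ is computed after replacing $\theta_l$ by an independent copy. Given $Y$ and $\tilde m$, the vector $\theta_l$ is then Gaussian with covariance $I_d/2$. By Anderson's inequality, $\mathbb E\ell\ge\mathbb E\min\{1,\|Z\|^2/(2d)\}\ge c_1$ for a universal $c_1>0$.

For the actual output, group privacy gives $c_1\le e(\mathbb E\ell+j\delta)$, so $\mathbb E\ell\ge c$. As the groups separate, $m_S(Y)-z_l-\theta_l\to0$ in probability. Hence eventually $\mathbb E\|\tilde m(Y)-m_S(Y)\|^2\ge cd$. Since $p_S\ge(j/n)\sum_l\phi_{z_l+\theta_l}$, each group contributes at least $cj/n$.

**A bound for private means.** Now take $j=\min\{n,\max\{1,\lfloor\sqrt d/(12\varepsilon)\rfloor\}\}$. Let $\theta$ be uniform on $[-1,1]^d$. Given $\theta$, let $V_1,\dots,V_j\in\{\pm1\}^d$ have independent entries and mean $\theta$. We claim that every $(\varepsilon,\delta)$-DP estimator $A\in[-1,1]^d$ satisfies

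$$\mathbb E\|A-\bar V\|^2\ge cd. \tag{13}$$

If $\sqrt d<12\varepsilon$, then $j=1$ and $d<144$. Privacy forces the sign of the first coordinate of $A$ to be wrong with probability at least $(1-\delta)/(1+e)$, which proves (13).

Otherwise $j\le\sqrt d/(12\varepsilon)$. Differentiating the likelihood in coordinate $b$ gives

$$(1-\theta_b^2)\,\partial_{\theta_b}\mathbb E_\theta A_b=\mathbb E_\theta\Big[A_b\sum_i(V_{ib}-\theta_b)\Big].$$

Integrating by parts and summing over coordinates,

$$\sum_i\mathbb E\langle A,V_i-\theta\rangle=2\,\mathbb E\langle A,\theta\rangle\ge\frac{2d}3-2\,\mathbb E\|A-\bar V\|_1.$$

Let $W=\langle A,V_i-\theta\rangle$, and define $W'$ in the same way after resampling $V_i$ in the input of $A$. Then $\mathbb EW'=0$, $\mathbb E|W'|\le\sqrt d$ and $|W|,|W'|\le2d$. Applying privacy to the positive and negative parts gives

$$\mathbb EW\le\sinh(\varepsilon)\sqrt d+4d\delta\le2\varepsilon\sqrt d+4d\delta.$$

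For $\delta\le1/(24n)$, the sum over $i$ is thus at most $d/3$. Hence $\mathbb E\|A-\bar V\|_1\ge d/6$, which implies (13).

**The density.** Draw such an array $V$ independently for each group, and give group $l$ the records $z_l+V_i/(2\sqrt d)$. These have diameter at most one. Fix $l$, and let $f_V$ be the KDE of this group alone. Its second moment about $z_l$ is at most $5/4$ in every direction. By Cauchy–Schwarz, any two arrays satisfy

$$\frac{\|\bar V-\bar V'\|}{2\sqrt d}\le\sqrt5\,H(f_V,f_{V'}).$$

Let $\Omega_l$ be the Voronoi cell of $z_l$ among $z_0,\dots,z_L$, and put $q=(n/j)\,\tilde p\,\mathbf 1_{\Omega_l}$. Choose an array $V'$ minimizing $H(q,f_{V'})$. Then $H(f_V,f_{V'})\le2H(q,f_V)$, and $\bar V'$ is a private estimator. By (13), $\mathbb EH^2(q,f_V)\ge c$.

As the groups separate, $\|(n/j)\,p_S\mathbf 1_{\Omega_l}-f_V\|_1\to0$ uniformly over the arrays. Hence eventually

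$$\mathbb E\int_{\Omega_l}\big(\sqrt{\tilde p}-\sqrt{p_S}\big)^2\ge\frac{cj}n.$$

Summing over $l$ and using $j\ge\min\{n,\sqrt d/(24\varepsilon)\}$ completes the proof. ∎
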